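# Tight space bounds for histograms of data streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the space needed to compute a $(1+\epsilon)$ approximate $B$-bucket histogram in one pass. Guha's streamstrapping theorem gives $O(\frac B\epsilon\log\frac1\epsilon)$ words for the maximum error and $O(\frac{B^2}\epsilon\log\frac B\epsilon)$ words for the VOPT (squared) error. We reduce the first bound to $O(B/\epsilon)$ and prove that this is optimal. We reduce the second to $O(\min\{B/\epsilon,\ B/\sqrt\epsilon+1/\epsilon^2\})$ and prove that $\Omega(B/\sqrt\epsilon)$ bits are necessary when $B\ge1/\epsilon$. Both algorithms are deterministic, use at most $B$ buckets, and run in linear time up to lower order terms. The lower bounds hold for randomized algorithms and assume only the approximation guarantee.

## 1 Introduction

In the **histogram construction** problem the numbers $x_1,\dots,x_n$ arrive in this order, and we want a piecewise constant vector $H$ with at most $B$ pieces that is close to $X=(x_1,\dots,x_n)$. The two standard measures are the maximum error $\|X-H\|_\infty$ and the VOPT error $\|X-H\|_2^2$. We write $\mathcal E^*$ for the optimum.

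A streaming algorithm learns $\mathcal E^*$ only at the end, so the known algorithms prepare for many values of it. The main theorem of Guha [8, Theorem 1] shows that $O(\frac1\epsilon\log\frac1\epsilon)$ simultaneous guesses suffice if the summary of a failed guess is used to start a larger one. McCutchen and Khuller [12] found a similar scheme for $K$-center. For histograms the theorem yields $O(\frac B\epsilon\log\frac1\epsilon)$ words for the maximum error and $O(\frac{B^2}\epsilon\log\frac B\epsilon)$ words for VOPT [8, Theorems 3 and 4]. To our knowledge these are still the best bounds that depend only on $B$ and $\epsilon$.

**Question 1.** *Must a histogram algorithm pay for a separate summary for each guess of the error? If not, how much space does it need?*

For the maximum error, Buragohain, Shrivastava and Suri [4] achieve $O(B)$ space, but with $2B$ buckets. For VOPT, the dynamic programs of Guha, Koudas and Shim [10] use space quadratic in $B$. The wavelet method of [9] is linear in $B$, with further factors depending on $1/\epsilon$, $n$ and the magnitude of the input. The segmentation coresets of [14] have size at least quadratic in $1/\epsilon$.

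Less is known about lower bounds. For the maximum error, Guha proves a bound of $\Omega(1/\epsilon)$ bits. He also proves $\Omega(B/(\epsilon\log\frac B\epsilon))$ bits, provided that $\epsilon\le1/(40B)$ and that the algorithm estimates the error of every bucket. Konrad and Kozma [11] prove a bound of $\Omega(\frac1\epsilon\log n)$ bits for the related problem of minimizing the largest bucket sum.

**Our Contribution:** We answer Question 1 for both measures.

1. For the maximum error, $O(B/\epsilon)$ words suffice (Theorem 1) and $\Omega(\frac B\epsilon\log\frac{\epsilon n}B)$ bits are necessary (Theorem 3). The lower bound needs neither of the two provisos above. For $n\ge(B/\epsilon)^2$ and polynomially bounded values, the space complexity is therefore $\Theta(\frac B\epsilon\log n)$ bits.

2. For VOPT, $O(\min\{B/\epsilon,\ B/\sqrt\epsilon+1/\epsilon^2\})$ words suffice (Theorem 2). This saves at least a factor $B\log\frac B\epsilon$ over [8] for all parameters. We also prove that $\Omega(B/\sqrt\epsilon)$ bits are necessary for $B\ge1/\epsilon$ (Theorem 4). So for $B\ge\epsilon^{-3/2}$ the algorithm is optimal up to the word size.

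Such improvements have to use the structure of histograms: under the hypotheses of Guha's theorem alone, the factor $\frac1\epsilon\log\frac1\epsilon$ is necessary (Theorem 5). We do not address $K$-center here.

As for *techniques*, both algorithms keep one division of the stream into $O(B)$ blocks, together with a few possible bucket boundaries inside each block. The first algorithm merges blocks as in [4], in rounds as in [1]. The second doubles a threshold and rereads its own summary, as in [5, 8], and its first stage resembles the partition of [14]. We also use the approximation of convex curves by $O(1/\sqrt\epsilon)$ points [6, 2], the link between boundaries and the convex hull of prefix sums [13], and Lagrangian relaxation with path swapping [3]. The new ingredients are (i) a deletion rule analyzed by the Hardy–Littlewood maximal inequality, (ii) a proof that $O(1)$ convex hulls per block on average suffice when buckets are expensive, and (iii) lower bounds that plant many solutions in one stream.

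**Roadmap:** Section 2 gives the algorithms. Sections 3 and 4 give the lower bounds for the two measures, and Section 5 gives the lower bound for the general framework.

## 2 Upper bounds

### 2.1 The setup: Positions and cuts

The inputs are integers of absolute value at most $U$; fixed precision inputs can be scaled to this form. A word holds an index or a number, and arithmetic takes unit time. The words that we keep between consecutive items have $O(\log(nU/\epsilon))$ bits. We assume $B\ge2$. In this section we also assume, by decreasing $\epsilon$, that $1/\epsilon$ is an integer and is at least $24$.

*Position* $t\in\{0,\dots,n\}$ is the place just after item $t$. The interval $I=(s,t]$ consists of the items $s+1,\dots,t$, and its length is $|I|=t-s$. A position $u$ is *interior* to $I$ if $s<u<t$. The *cuts* of a histogram are the positions between its buckets. Since there are at most $B-1$ cuts,

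$$\text{among any $B$ disjoint intervals, one lies inside a single bucket.}\tag{1}$$

### 2.2 The MinMax objective

**Theorem 1 (Maximum error).** *A deterministic one-pass algorithm computes a $(1+\epsilon)$ approximate $B$-bucket histogram for the maximum error in $O(B/\epsilon)$ words and $O(n+\frac B\epsilon\log(2+\mathcal E^*))$ time.*

**Proof:** The *range* of an interval is its maximum minus its minimum. The least possible value of the largest bucket range is $R=2\mathcal E^*$.

We maintain an integer $\delta\le R$, initially $0$, and a division of the input into at most $4B$ *blocks* of range at most $\delta$. Each block stores its minimum and maximum. A new item forms a new block. When there are $4B$ blocks, we group them into $2B$ adjacent pairs. We raise $\delta$ to the $B$-th smallest range of a pair, if that is larger, and merge the $B$ pairs of smallest range. By (1) we still have $\delta\le R$.

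Let $g$ be the largest power of two with $g\le1+\epsilon\delta/2$, and round each value $x$ down to $g\lfloor x/g\rfloor$. Each block stores its rounded prefix maxima, prefix minima, suffix maxima and suffix minima, as four linked lists of the places where these change. Each list has at most $\delta/g+2=O(1/\epsilon)$ entries. When $g$ increases, we round the lists again before merging. The grids are nested, so the lists remain exact for the new rounding.

The prefix maximum list of a merged pair is the list of the first block followed by the list of the second, with an initial segment of the latter discarded. The other lists are similar. An entry is discarded only once, and a merging round occurs at most once in $B$ items. With linear time selection, the total time is $O(n)$ plus $O(B/\epsilon)$ for each change of $g$.

At the end, let $\rho(I)=0$ if $I$ lies inside one block, and otherwise let $\rho(I)$ be the range of the rounded values in $I$. The function $\rho$ is monotone under inclusion. So for a threshold $\tau\ge0$, repeatedly taking the longest bucket with $\rho\le\tau$ minimizes the number of buckets. This takes one scan of the lists. By doubling and binary search we find the least integer $\tau$ for which at most $B$ buckets are used. The optimal histogram shows that $\tau\le R+g-1$.

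Every greedy bucket is a suffix of a block or meets several blocks. Hence the lists give its rounded minimum $lo$ and rounded maximum $hi$, and
$$hi-lo\le\max(\tau,\ \delta+g-1)\le R+g-1.$$
The items of the bucket lie in $[lo,\,hi+g-1]$. The midpoint of this interval has error at most $(R+2(g-1))/2\le(1+\epsilon)\mathcal E^*$. □

### 2.3 The MinSum objective: The algorithm

Let $\mu_I$ be the mean of an interval $I$, and let its *cost* be $c(I)=\sum_{i\in I}(x_i-\mu_I)^2$. Then
$$\sum_{i\in I}(x_i-a)^2=c(I)+|I|(a-\mu_I)^2,\tag{2}$$
and splitting an interval never increases the total cost. A partition $P$ into $|P|$ buckets has cost $c(P)=\sum_{I\in P}c(I)$. With each stored position we keep the prefix sums of $x_i$ and $x_i^2$. These give the mean and cost of every interval with stored endpoints.

The algorithm is in Figure 1. Steps 3 and 4 only delete positions, and they never delete an endpoint of a block of the current epoch.

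> 1. **Filter.** Keep a threshold $\delta$, initially $0$. Divide the stream greedily into *cells*, extending the current cell as long as its cost is at most $\epsilon^2\delta$. Pass on only the endpoints of cells. After the first $4B$ cells, set $\delta$ to the least cost of a union of two adjacent cells and start the first epoch.
> 2. **Blocks.** An epoch reads the stored positions in order, and then the new positions from the filter. It divides them greedily into *blocks*, extending the current block as long as its cost is at most $\delta$.
> 3. **Thinning.** After each position is read, thin the current block (Section 2.4).
> 4. **Compression.** Each successive group of $L=1/\epsilon$ finished blocks forms a *window*. Compress it (Section 2.5).
> 5. When $4B$ blocks are finished, double $\delta$ and start a new epoch.
> 6. At the end, output the best histogram with at most $B$ buckets whose cuts are stored positions.

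*Figure 1: The algorithm for the VOPT error.*

For a set $C$ of positions, a *$C$-partition* is a partition with all cuts in $C$. Let $V(C)$ be the least cost of a $C$-partition of the entire stream into at most $B$ buckets. Define
$$\Delta(V)=\epsilon\sqrt{B\delta\,(B\delta+V)},$$
and note that $\Delta(V)\ge\epsilon B\delta$. Passing from $C$ to a subset $C'$ is *$\delta$-safe* if $V(C')\le V(C)+O(\Delta(V(C)))$. In the analysis, $C$ always includes the positions that the filter will pass on later.

**Theorem 2 (VOPT error).** *A deterministic one-pass algorithm computes a $(1+\epsilon)$ approximate $B$-bucket histogram for the VOPT error in*
$$O\left(\min\left\{\frac B\epsilon,\ \frac B{\sqrt\epsilon}+\frac1{\epsilon^2}\right\}\right)$$
*words and $O(n)+(B/\epsilon)^{O(1)}\log(2+\mathcal E^*)$ time.*

**Proof:** We use three facts, which are proved below.

- The filter is $\delta_f$-safe, where $\delta_f$ is the final threshold (Lemma 2).
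- All the thinning of an epoch, taken together, is $\delta$-safe. It keeps $O(1/\epsilon)$ positions per block (Lemma 3).
- All the compression of an epoch, taken together, is $\delta$-safe. It keeps $O(B/\sqrt\epsilon+1/\epsilon^2)$ positions in the windows, with $O(1)$ words for each (Lemma 8).

When an epoch ends in Step 5, its blocks form $2B$ disjoint pairs, each of cost more than $\delta$. More than $B$ of these contain no interior cut of the optimum, so $\mathcal E^*\ge B\delta$. The same argument applies to the first positive threshold, which is at least $1/2$. Hence $B\delta_f\le2\mathcal E^*$, and there are $O(\log(2+\mathcal E^*))$ epochs.

A $\delta$-safe step increases $\sqrt{V(C)+B\delta_f}$ by $O(\epsilon\sqrt{B\delta})$. The thresholds double, so the total increase is $O(\epsilon\sqrt{B\delta_f})$. The output therefore has cost $(1+O(\epsilon))\mathcal E^*$, and we rescale $\epsilon$.

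Consecutive positions read by an epoch enclose a cell or part of an old block. So the interval between them has cost at most $\delta$, and Step 2 is well defined. By induction, the $i$-th new block ends no earlier than the $i$-th old block. Thus an epoch rereads all stored positions before it ends, and we never hold the data of more than two epochs. The blocks not yet in a window use $O(\min(B,L)/\epsilon)$ words. This gives the space bound.

The filter takes constant time per item. It passes on $O(1/\epsilon^2)$ new positions per block, since two adjacent new cells together cost more than $\epsilon^2\delta$. All other work is polynomial in $B/\epsilon$ per epoch. Optimal partitions on $N$ stored positions are found by the usual dynamic program in $O(N)$ words, by keeping two rows of the table and recomputing them to recover each cut. □

### 2.4 The MinSum objective: Filtering and thinning

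We begin with the cost of moving cuts out of an interval.

**Lemma 1.** *Let $G$ be an interval with $\sum_{i\in G}(x_i-\mu)^2\le\eta$. A histogram can be made constant on $G$, without changing it elsewhere or adding buckets, with the following increase in error. If $G$ has at least two interior cuts, the increase is at most $\eta$. If one cut divides $G$ into parts $G_1,G_2$ with values $\mu+a_1,\mu+a_2$, the increase is at most each of*

$$\text{(a)}\ \ O\big(\eta+\sqrt{\eta|G|}\,\min(|a_1|,|a_2|)\big),\qquad\text{(b)}\ \ O\big(\eta+\min(|G_1|a_1^2,\,|G_2|a_2^2)\big).$$

**Proof:** Translate so that $\mu=0$. With two or more cuts, give $G$ the value $0$. With one cut, assume $|a_1|\ge|a_2|$. Overwriting $G_1$ with $a_2$ changes the error by at most
$$|G_1|(a_2^2-a_1^2)+2|a_1-a_2|\sqrt{|G_1|\eta}.\tag{3}$$
If $|a_1|>2|a_2|$, this is at most
$$-\tfrac34|G_1|a_1^2+3|a_1|\sqrt{|G_1|\eta}\ \le\ 3\eta.\tag{4}$$
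Otherwise (3) gives (a). In that case overwriting either $G_k$ with the other value leaves error at most $2\eta+8|G_k|a_k^2$ on $G_k$, which gives (b). □

Each new cut at an end of $G$ is paid for by a removed interior cut. So the lemma can be applied to disjoint intervals simultaneously.

**Lemma 2.** *The filter is $\delta_f$-safe.*

**Proof:** Apply Lemma 1 to an optimal histogram and the fewer than $B$ cells $G$ with an interior cut, using $\mu=\mu_G$ and $\eta=\epsilon^2\delta_f$. If the error on $G$ is $e_G$, the triangle inequality gives $\sqrt{|G|}\min(|a_1|,|a_2|)\le\sqrt{e_G}+\sqrt\eta$. The increase is thus $O(\eta+\sqrt{\eta e_G})$. Sum using Cauchy–Schwarz. □

**Thinning.** Let $J$ be the part of the current block read so far. Let $D$ be its set of stored positions, and put $f_i=x_i-\mu_J$. For consecutive $p<u<q$ in $D$, the interval $G=(p,q]$ is *light* if

1. $|G|\le\epsilon|J|$;
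2. $\sum_{i\in G}f_i^2\le\epsilon\delta$;
3. $\min(|G|,|A|)\,(\mu_A-\mu_J)^2\le\epsilon\delta$ for every interval $A$ with both endpoints in $D$ and at least one endpoint in $\{p,u,q\}$.

While there is a light interval, we delete its middle position $u$.

**Lemma 3.** *Thinning keeps $O(1/\epsilon)$ positions per block, and the thinning of an epoch is $\delta$-safe.*

**Proof:** *Size.* Let $M_i$ be the largest average of $|f|$ over a subinterval of $J$ containing item $i$. The Hardy–Littlewood inequality gives $\sum M_i^2\le16\sum f_i^2\le16\delta$. We recall its proof. The set $\{i:M_i>y\}$ is a union of intervals with average more than $y$, and a minimal subcover covers each item at most twice. So its size is at most $\frac2y\sum_{M_i>y}|f_i|$. Multiplying by $2y$ and integrating gives $\sum M_i^2\le4\sum|f_i|M_i$, and Cauchy–Schwarz finishes the proof.

Give item $i$ the weight $\delta/|J|+f_i^2+4M_i^2$. The total weight is at most $66\delta$. We claim that an interval $G$ that is not light has weight more than $\epsilon\delta$. This is clear if condition 1 or 2 fails. Suppose condition 3 fails for $A$. Take $\min(|G|,|A|)$ consecutive items of $G$ that touch or overlap $A$. Together with $A$ they form an interval of length at most $2|A|$, so each has $M_i\ge|\mu_A-\mu_J|/2$. This proves the claim. Hence $|D|\le132/\epsilon+2$ when no deletion is possible.

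*Safety.* Take a partition that is optimal before the thinning, with the bucket means as values. Apply Lemma 1 to each interval $G$ between consecutive surviving positions that has an interior cut. Such a $G=(p,q]$ was light when its last interior position $u$ was deleted. Let $J,D,f$ refer to the moment just before that deletion, and use $\mu=\mu_J$ and $\eta=\epsilon\delta$. Two or more cuts cost at most $\epsilon\delta$. So suppose there is one cut, between buckets $I_1$ and $I_2$.

If neither bucket is contained in $J$, then together they cover $J$. Hence
$$|G|\min(a_1^2,a_2^2)\le\epsilon|J|\min(a_1^2,a_2^2)\le2\epsilon\,(\delta+c(I_1)+c(I_2)).$$
By (a), the increase is $O\big(\epsilon\sqrt{\delta(\delta+c(I_1)+c(I_2))}\big)$.

Now suppose one of the two buckets, $I$, is contained in $J$. Let $A$ be its largest subinterval with endpoints in $D$, which may be empty. If $A$ is not empty, it has an endpoint in $\{p,u,q\}$. The rest of $I$ lies in at most two gaps $G'$ between consecutive positions of $D$, each having an endpoint of $I$ in its interior. That endpoint was deleted, so $G'$ was light for an earlier prefix $J'\subseteq J$. By (2) we have $|J'|(\mu_{J'}-\mu_J)^2\le\delta$. Conditions 1 and 2 for $G'$ then give $\sum_{i\in G'}f_i^2\le4\epsilon\delta$. Therefore
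$$|I|\,|\mu_I-\mu_J|\le|A|\,|\mu_A-\mu_J|+4\sqrt{\epsilon\delta|I|}.$$
Multiply by $\sqrt{|I\cap G|}/|I|$, and observe that $|I\cap G|\,|A|^2/|I|^2\le\min(|G|,|A|)$. Condition 3 yields $|I\cap G|(\mu_I-\mu_J)^2\le25\epsilon\delta$. By (b), the increase is $O(\epsilon\delta)$.

There are fewer than $B$ cuts, and each bucket is adjacent to at most two. Summing with Cauchy–Schwarz proves safety. □

Lemmas 2 and 3 already give the $O(B/\epsilon)$ bound, with Step 4 omitted.

### 2.5 The MinSum objective: Compressing windows

Fix an epoch, and let $C$ be the set of positions that survive its thinning. Suppose the epoch forms $q\le4\epsilon B$ windows, which cover $(0,z]$. Put $\kappa=144$.

In each window we keep two sets of positions. The *skeleton* serves partitions in which giving up a bucket costs at least $\kappa\delta$. The *library* serves the case in which buckets are cheaper.

**Lemma 4.** *Let $D$ be a nonempty set of positions of one block, contained in a real interval of length $h$. We can compute a subset of $O(1/\sqrt\epsilon)$ positions, called a kernel of $D$, with the following property. For all reals $a,b$, the minimum of*
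$$\psi(u)=\sum_{i\le u}\big[(x_i-a)^2-(x_i-b)^2\big]$$
*over the kernel exceeds its minimum over $D$ by at most $2\epsilon|a-b|\sqrt{h\delta}$.*

**Proof:** Translate so that the block has mean $0$, and let $S_u=\sum_{i\le u}x_i$. Then $\psi(u)=2(b-a)\big(S_u-\frac{a+b}2u\big)$. It therefore suffices to approximate the lower and upper convex hulls of the points $(u,S_u)$, $u\in D$, within vertical distance $\epsilon\sqrt{h\delta}$, by polygonal lines through $O(1/\sqrt\epsilon)$ of their vertices.

Consider one hull. Its edges have widths $w_e$ and slopes $\sigma_e$ with $\sum w_e\le h$ and, by Cauchy–Schwarz, $\sum w_e\sigma_e^2\le\delta$. Rescale the axes so that $h=\delta=1$. The edges of slope more than $1/\epsilon$ have total rise at most $\epsilon$, and we replace them by one chord. We do the same for slopes less than $-1/\epsilon$.

Divide the other edges into $O(\log\frac1\epsilon)$ classes: $|\sigma_e|\le1$ for $k=0$, and $2^{k-1}<\pm\sigma_e\le2^k$ for $k\ge1$. A class has total width at most $4^{1-k}$ and slope range at most $2^{k+1}$. A run of edges deviates from its chord by at most its width times its slope range. In each class, start from single edges and merge adjacent runs as long as this product for their union is at most $\epsilon$. By Cauchy–Schwarz, at most $\sqrt{4^{1-k}2^{k+1}/\epsilon}$ disjoint pairs of adjacent runs remain. Summing over the classes gives $O(1/\sqrt\epsilon)$ runs, whose endpoints we keep. □

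**The skeleton.** Let $J=(s,t]$ be a block of a window. An integer $k\ge0$ is *active* for $J$ if the same window has an earlier block $J'=(s-d',s-d]$ with
$$d<|J|/2\qquad\text{and}\qquad2^{k-1}<d'\le2^k.$$
For each active $k$, take the nearest such $J'$ and declare $2^k$ and $64\delta/(\mu_{J'}-\mu_J)^2$ to be *scales* of $J$; the latter may be infinite. The number $|J|/2$ is also a scale.

For each scale $h$, keep a kernel of $C\cap[s,\ s+\min(h,|J|/2)]$. Do the mirror image of this for the right half of $J$, using the later blocks of the window. The skeleton consists of these kernels and all block endpoints.

**Lemma 5.** *The skeleton of a window has $O(L/\sqrt\epsilon)$ positions.*

**Proof:** By symmetry it suffices to show that at most $5L$ pairs $(J,k)$ are active. For each $J$, at most one active $k$ has $d'\ge|J|/2$. Every other one has $2^k<|J|$. For such a pair, distribute a unit charge over the blocks in $(s-d',s]$ in proportion to their lengths.

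A block $J''$ then receives at most $2|J''|/2^k$, and it is charged only if $2^k\ge|J''|$. Given $J''$ and $k$, the block $J$ is determined: it is the first block after $J''$ of length more than $2^k$. So each block receives a total charge of at most $4$. □

A $C$-partition $P$ of $(0,z]$ or of $(0,n]$ is *rigid* if

- (R1) no $C$-partition of the same interval into at most $|P|$ buckets has smaller cost, and
- (R2) merging any two adjacent buckets increases the cost by at least $\kappa\delta$.

**Lemma 6.** *The cuts of a rigid partition $P$ that lie in windows can be moved to skeleton positions, increasing the cost by $O(\Delta(c(P)))$.*

**Proof:** Let $H$ be the histogram of bucket means. By (R2) and (2), if a bucket $I$ has value $a$ and a neighbor has value $b$, then
$$|I|(a-b)^2\ge144\,\delta.\tag{5}$$
For a block $J$ let $E_J=\delta+\sum_{i\in J}(x_i-H_i)^2$. Then $\sum_{i\in J}(H_i-\mu_J)^2\le2E_J$. Whenever we discuss a block $J=(s,t]$, we translate so that $\mu_J=0$.

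*The cuts in one block.* By (R2), a block cannot contain two whole adjacent buckets. So it has at most two interior cuts. Suppose it has two. Making $J$ one bucket does not add buckets, so by (R1) the error on $J$ is at most $\delta$. Hence $\sum_{i\in J}H_i^2\le4\delta$. Let the middle bucket have length $m$ and value $b$. If $m\le|J|/2$, one of the outer parts has length at least $m/2$. If its value is $a$, then $m(a-b)^2\le16\delta$, contradicting (5).

So in a block with interior cuts, one bucket covers at least half of the block. Call it the *owner*, breaking a tie arbitrarily. Its value $b$ satisfies $|J|b^2\le4E_J$. Each interior cut separates the owner from a *guest* bucket, whose part of $J$ is a prefix of the left half or a suffix of the right half. We move each cut within its own half. The changes in error then add up, and the number of buckets does not increase.

By symmetry, consider a cut $u$ with a guest $I$ of value $a$ on its left. Moving it to $u'$ changes the error by $\psi(u')-\psi(u)$. By Lemma 4, any scale $h\ge u-s$ lets us move the cut to the skeleton with loss at most $2\epsilon|a-b|\sqrt{h\delta}$.

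*Mild cuts: $|a|\le2|b|$.* Here $|J|a^2\le16E_J$, and the scale $|J|/2$ gives loss $O(\epsilon\sqrt{\delta E_J})$.

*Steep cuts: $|a|>2|b|$.* Put $r=16\delta/a^2$. By (4) with $\eta=\delta$, moving the cut to $s$ loses at most $3\delta$. By (R1) this move cannot decrease the error, so (4) also gives $u-s\le r$. Together with (5), we have
$$u-s\le r\le|I|/4.\tag{6}$$
In particular, a guest at a steep cut has at most a quarter of its length in the block. With the bounds for owners and mild cuts, this shows the following for any bucket $I$ of value $a$ and any block $J'$ of a window:
$$\text{if $J'\subseteq I$ or $|I\cap J'|>|I|/4$, then }\ |J'|(a-\mu_{J'})^2\le16E_{J'}.\tag{7}$$

We now move the steep cut. If $I$ is not contained in the window of $J$, move the cut to $s$. This happens for at most $2q$ cuts, with total loss at most $6q\delta=O(\epsilon B\delta)$. If $r\ge|J|/2$, the scale $|J|/2$ gives loss $O(\epsilon\delta)$.

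Otherwise let $J'=(s-d',s-d]$ be the block with $d<r\le d'$. By (6) it meets $I$, so it lies in the same window. The integer $k$ with $2^{k-1}<d'\le2^k$ is active. We find a scale $h\ge r$ with $ha^2=O(E_{J'})$.

- Suppose $d'\le2r$. Then $h=2^k$ satisfies $r\le h\le4r$, so $ha^2\le64\delta$.
- Suppose $d'>2r$. Then $d<d'/2\le2^{k-1}$. So $J'$ is the block used in defining the scales for $k$, and $|J'|>2^{k-2}$. By (6), either $J'\subseteq I$, or $I$ starts inside $J'$ and $|I\cap J'|\ge|I|-2r\ge|I|/2$. Thus (7) gives $2^k(a-\mu_{J'})^2\le64E_{J'}$.

  If $|\mu_{J'}|\ge2|a|$, then $|a|\le|a-\mu_{J'}|$, and we take $h=2^k$. If not, we take $h=\min(2^k,\ 64\delta/\mu_{J'}^2)$. Then $h\ge r$ and $ha^2\le2h(a-\mu_{J'})^2+2h\mu_{J'}^2\le256E_{J'}$.

The loss is $O(\epsilon\sqrt{\delta E_{J'}})$. A block $J'$ meets at most three buckets, so it is used by at most six cuts. There are at most $4B$ blocks, and $\sum_JE_J\le4B\delta+c(P)$. Cauchy–Schwarz completes the proof. □

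**The library.** For a window $W$ and a *price* $\lambda\ge0$, let $g_W(\lambda)$ be the minimum of $c(P)+\lambda|P|$ over the $C$-partitions $P$ of $W$. The *excess* of $P$ at $\lambda$ is $c(P)+\lambda|P|-g_W(\lambda)$.

Start with $\lambda_1=\kappa\delta$. Given $\lambda_i$, let $P_i$ be a partition with excess $0$ at $\lambda_i$, and let $j_i=|P_i|$. Let $\lambda_{i+1}$ be the largest multiple of $\epsilon^2\delta$ in $[0,\lambda_i)$ at which $P_i$ has excess more than $\delta$. Stop if there is none. The partitions $P_i$ form the library of $W$.

A window has $O(1/\epsilon^2)$ positions of $C$, so the excess has slope $O(1/\epsilon^2)$ as a function of $\lambda$. Hence
$$P_i\text{ has excess }O(\delta)\text{ on }[\lambda_{i+1},\lambda_i],\text{ or on }[0,\lambda_i]\text{ if it is the last.}\tag{8}$$
Comparing $P_i$ with $P_{i+1}$ at their two prices, and comparing $P_i$ with the partition into blocks, we get
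$$(\lambda_i-\lambda_{i+1})(j_{i+1}-j_i)\ge\delta,\qquad\lambda_i(j_i-L)\le L\delta.\tag{9}$$

The *load* is the sum, over the windows of the epoch so far, of the number of buckets in the last surviving partition of the library. After adding a window, we repeatedly discard a partition of lowest price among those with $i\ge2$. We stop when there is none, or when discarding it would leave a load below $B$.

Compression keeps the skeleton and the cuts of the surviving partitions. Each such cut is labeled with the first $P_i$ that uses it, and we store the pairs $(\lambda_i,j_i)$. Since the $j_i$ increase strictly, this takes $O(1)$ words per position kept.

To pass from prices back to a bound on the number of buckets, we use the next lemma.

**Lemma 7.** *Consider the partitions of an interval with cuts in a fixed set, and let $j\ge1$ be an integer. Suppose that for every $\lambda\ge0$, some such partition $Q$ has $c(Q)+\lambda|Q|\le V+\lambda j$. Then some such partition has at most $j+2$ buckets and cost at most $V$.*

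**Proof:** Let $g(\lambda)=\min_Q\big(c(Q)+\lambda|Q|\big)\le V+\lambda j$. If a minimizer at $\lambda=0$ has at most $j$ buckets, we are done. Otherwise, since one bucket is optimal for large $\lambda$, continuity gives a price $\lambda$ with two minimizers satisfying $|Q_1|\le j<|Q_2|$. If $|Q_2|\le j+2$, take $Q_2$.

In the remaining case, for an allowed position $y$, let $R_y$ follow $Q_2$ up to $y$, cut there, and follow $Q_1$ afterwards. Define $R'_y$ with the roles exchanged. Together they cost at most $c(Q_1)+c(Q_2)$ and have at most $|Q_1|+|Q_2|+2$ buckets. Since $c(R'_y)+\lambda|R'_y|\ge g(\lambda)$, we get
$$c(R_y)+\lambda|R_y|\le g(\lambda)+2\lambda.$$
As $y$ moves from the left end to the right end, $|R_y|$ goes from $|Q_1|$ to $|Q_2|$ and increases by at most one per step. So $|R_y|=j+2$ for some $y$, and then $c(R_y)\le V$. □

**Lemma 8.** *Compression keeps $O(B/\sqrt\epsilon+1/\epsilon^2)$ positions in the windows of an epoch, and it is $\delta$-safe.*

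**Proof:** *Size.* By Lemma 5, the skeletons have $O(B/\sqrt\epsilon)$ positions. By (9) and Cauchy–Schwarz, a library has at most $1+\sqrt{2\kappa L}$ partitions with $j_i\le2L$. For $y\ge2L$, the partitions with $j_i\in[y,2y]$ have prices at most $2L\delta/y$. The same argument shows that there are at most $1+\sqrt{2L}$ of them. So a library whose last surviving partition has $j$ buckets uses $O(\sqrt L\,(L+j))$ positions.

When discarding stops, there are two possibilities. Only first partitions may remain, and these have at most $2L$ buckets each by (9). Otherwise, all windows but one contribute less than $B$ in total to the load, and the exceptional window has $O(1/\epsilon^2)$ positions. Since $qL\le4B$, the bound follows in both cases.

*Safety.* Assume $q\ge1$, so that $q+2\le12\epsilon B<B$. Let $F(j)$ be the least cost of a $C$-partition of the stream into at most $j$ buckets.

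Suppose $F(j-1)-F(j)\ge\kappa\delta$ for some $j$ with $B-q-2<j\le B$, and take the largest such $j$. Then $F(j)\le F(B)+O(\epsilon B\delta)$. A partition attaining $F(j)$ is rigid, and Lemma 6 finishes this case.

Otherwise $F(B-q-2)\le F(B)+O(\epsilon B\delta)$. Take a partition attaining $F(B-q-2)$ and add cuts at the ends of the windows. It now has at most $B-2$ buckets. Let $P$ be its restriction to $(0,z]$. By Lemma 7, it suffices to find for every $\lambda\ge0$ a partition $Q$ of $(0,z]$ on the surviving positions with
$$c(Q)+\lambda|Q|\le c(P)+\lambda|P|+O(\Delta(c(P))).\tag{10}$$

Let $\lambda\ge\kappa\delta$. Let $P^*$ minimize $c(P^*)+\kappa\delta|P^*|$ among the $C$-partitions of $(0,z]$ with at most $|P|$ buckets. Then $P^*$ is rigid, $c(P^*)\le c(P)+\kappa B\delta$, and $c(P^*)+\lambda|P^*|\le c(P)+\lambda|P|$. Lemma 6 applied to $P^*$ gives (10).

Now let $\lambda<\kappa\delta$. Since $P$ has cuts at the window ends, $c(P)+\lambda|P|\ge\sum_Wg_W(\lambda)$. Let $\theta$ be the largest price of a discarded partition. If nothing was discarded, or if $\lambda>\theta$, take in each window the last $P_i$ with $\lambda_i\ge\lambda$. These partitions survive. By (8) their total excess is $O(q\delta)=O(\epsilon B\delta)$, which gives (10).

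Finally let $\lambda\le\theta$. Consider the moment just after the last discard at price $\theta$. In each window present then, take its last surviving partition. In each later window, take the last $P_i$ with $\lambda_i\ge\theta$. All these partitions have price at least $\theta$, so none is discarded afterwards. By (8), each has excess $O(\delta)$ at $\theta$. Their union $Q$ therefore satisfies (10) at price $\theta$. The load at that moment was at least $B$, so $|Q|\ge B\ge|P|$. Hence (10) also holds at every smaller price. □

## 3 Lower bound for Maximum Error Histograms

In all our lower bounds the algorithm may be randomized. It must output a $(1+\epsilon)$ approximate solution with probability at least $2/3$. Alice runs it on a prefix of the stream and sends its memory to Bob, who appends a suffix.

We use the following consequence of Fano's inequality [7]. Suppose Alice has $k$ independent uniform symbols from an alphabet of size $w\ge2$. If each can be guessed from her message, with average error probability at most $0.4$, then the message has $\Omega(k\log w)$ bits.

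**Theorem 3.** *Let $B\ge2$, $\epsilon\le1/5$ and $n\ge2B/\epsilon$. A one-pass $(1+\epsilon)$ approximation for the $B$-bucket maximum error histogram needs $\Omega(\frac B\epsilon\log\frac{\epsilon n}B)$ bits, even if all values are integers of size $O(B/\epsilon)$.*

**Proof:** Let $m=\lfloor1/(5\epsilon)\rfloor$, $T=2m+2$ and $w=\lfloor\epsilon n/B\rfloor$. Define
$$l_{k,j}=kT+j,\qquad h_{1,j}=T+j,\qquad h_{k,j}=kT+2j\quad(k\ge2).$$

Alice's stream begins with the item $1$. It continues with segments $(k,j)$ for $1\le k<B$ and $1\le j\le m+1$, in lexicographic order. Segment $(k,j)$ is one item $h_{k,j}$ followed by at least one copy of $l_{k,j}$. She has a symbol $\sigma_{k,j}\in\{1,\dots,w\}$ for each segment, and makes the segment end at position
$$p_{k,j}=2w\big((k-1)(m+1)+j\big)+\sigma_{k,j}.$$
She uses at most $2wB(m+1)<n$ items. Bob chooses $j\le m$ and fills the rest of the stream with $h_{B,j}$.

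Let $\tau=T+j-1$. The cuts $p_{1,j},\dots,p_{B-1,j}$ give $B$ buckets of range $\tau$. Ranges are integers and $\epsilon\tau<1$, so all buckets of a successful output have range at most $\tau$. Write its boundaries as $0=t_0\le t_1\le\dots\le t_B=n$.

We show by induction that $t_k\le p_{k,j}$. For $k=1$, the first bucket cannot contain both $1$ and $h_{1,j+1}$, which differ by $\tau+1$. For $k\ge2$, if $t_{k-1}\le p_{k-1,j}$ and $t_k>p_{k,j}$, then bucket $k$ contains $l_{k-1,j+1}$ and $h_{k,j+1}$. These differ by $\tau+2$.

Downward induction from $k=B-1$ shows that $t_k\ge p_{k,j}$. Otherwise bucket $k+1$ would contain $l_{k,j}$ and $h_{k+1,j}$, which differ by $\tau+1$.

So $t_k=p_{k,j}$ for all $k<B$. Bob can thus recover any of $(B-1)m$ symbols with probability $2/3$. □

## 4 Lower bound for VOPT Histograms

**The roadmap:** On the sequence $x_i=i$, a good histogram has buckets of nearly equal length. We perturb this sequence so that cuts are cheap only near $\Theta(1/\sqrt\epsilon)$ arithmetic progressions with different steps. Bob selects a progression by choosing how many buckets are left for Alice's items. Random offsets ensure that the other progressions cannot imitate the selected one.

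**Theorem 4.** *For sufficiently small $\epsilon$ and all $B\ge1/\epsilon$, a one-pass $(1+\epsilon)$ approximation for the $B$-bucket VOPT histogram needs $\Omega(B/\sqrt\epsilon)$ bits. This holds for streams of $O(B/\sqrt\epsilon)$ integers of size $(B/\epsilon)^{O(1)}$.*

**Proof:** Let $N=\lfloor1/\sqrt{12\epsilon}\rfloor$, $n_0=(B-2)N$, $\beta=1/100$ and $A=4/\beta$. We choose a large integer constant $D$, then a small constant $\rho\le1/(2D^2)$, and then assume that $N$ is large.

For $1\le r\le\rho N$, let $\ell_r=N+Dr\le2N$. *Track* $r$ is the set $\Gamma_r$ of integers in $[1,n_0-2]$ that are congruent to an offset $\phi_r$ modulo $\ell_r$. It *hits* the positions in $\Gamma_r\cup(\Gamma_r+1)$.

*Choosing the offsets.* Let $k=\lfloor\log_2N/(A+2)\rfloor$. A sequence $t_1<\dots<t_k$ is *$r$-regular* if $\sum_{i<k}|t_{i+1}-t_i-\ell_r|\le Ak$. At most $2^{(A+2)k}\le N$ such sequences have a given first term. A pair $(r,t)$ is *bad* if some $r$-regular sequence starting at $t$ has more than $\beta k$ terms hit by tracks other than $r$.

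Choose the offsets independently and uniformly, and fix an $r$-regular sequence. Each track hits it with probability at most $2k/N$. A track $r'$ can hit two terms $t_a<t_b$ only if $\ell_{r'}$ divides $t_b-t_a+e$ for some $e\in\{-1,0,1\}$. Call $r'\neq r$ *resonant* if such a divisibility holds. Each of these numbers lies in $[1,3kN]$, so it has at most $3k$ divisors that are at least $N$. Hence at most $5k^3$ tracks are resonant.

Next we bound the number of terms hit by one track $r'\ne r$. Let $t_a<t_b$ be successive hits, and let $p=b-a$. There are at most $k/D$ such pairs with $p>D$. If $p\le D$, write $t_b-t_a=p'\ell_{r'}+e$ with $|e|\le1$. For $p'=p$ we have $|p'\ell_{r'}-p\ell_r|\ge D$. For $p'\ne p$ we have $|p'\ell_{r'}-p\ell_r|\ge N-D^2\rho N\ge D$. So this pair uses at least $D-1$ of the allowed deviation $Ak$. The track therefore hits at most
$$1+\frac kD+\frac{Ak}{D-1}\le\frac{\beta k}8$$
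terms.

If more than $\beta k$ terms are hit, then either at least five resonant tracks hit the sequence, or more than $\beta k/2$ tracks do. For small enough $\rho$, this has probability at most
$$(10k^4/N)^5+(4\mathrm e\rho/\beta)^{\beta k/2}\le N^{-4}.$$
So a pair is bad with probability at most $N^{-3}$. Fix offsets for which at most $\rho Nn_0/N^3\le B/N$ pairs $(r,t)$ with $1\le t\le n_0$ are bad.

*The stream.* Alice has a bit $\sigma_{r,\gamma}$ for each $r$ and each $\gamma\in\Gamma_r$. This makes $\Omega(BN)$ bits. The positions $\gamma+\sigma_{r,\gamma}$ are the *planted* positions of track $r$. Let $Y_t=0$ if $t$ is planted for some track or $t\in\{0,n_0\}$, and let $Y_t=A$ otherwise. Alice's items are
$$x_i=i+Y_i-Y_{i-1}\qquad(1\le i\le n_0).$$

Bob chooses $r$. Write $\ell=\ell_r$ and $j=|\Gamma_r|+1$. Then $\ell^2\le B/3\le j\le B-1$ and $\epsilon\ell^2\le1/3$. He appends the items $n_0^2,\,2n_0^2,\dots,(B-j)n_0^2$.

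Cut Alice's items at the planted positions of track $r$. This gives $j$ buckets of length at most $\ell+1$, each of cost at most $(\ell+1)(\ell/2+A)^2\le\ell^3$. So $\mathcal E^*\le j\ell^3$. A bucket containing one of Bob's items and any other item costs more than $2j\ell^3$. A successful output therefore divides Alice's items into $j'\le j$ buckets. Its cost exceeds that of the planted partition by at most $\epsilon j\ell^3\le j\ell/3$.

*The cost of a partition.* Consider boundaries $0=t_0<\dots<t_{j'}=n_0$ with lengths $w_i=t_i-t_{i-1}$, and write $y_i=Y_{t_i}$. The sum of bucket $i$ is $w_i(t_{i-1}+t_i+1)/2+y_i-y_{i-1}$. Expanding the squares and summing by parts shows that, up to a term independent of the partition, the cost is
$$\sum_i\Big[\frac{w_i^3}{12}+w_i(y_{i-1}+y_i)-\frac{(y_i-y_{i-1})^2}{w_i}\Big].$$
Now use $w^3=(w-\ell)^2(w+2\ell)+3\ell^2w-2\ell^3$. Up to another such term, the cost is $-j'\ell^3/6+\sum_ie_i$, where
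$$e_i=\frac{(w_i-\ell)^2(w_i+2\ell)}{12}+w_i(y_{i-1}+y_i)-\frac{(y_i-y_{i-1})^2}{w_i}.$$
We have
$$e_i\ge\frac\ell{12}(w_i-\ell)^2+\frac\ell4y_i.\tag{11}$$
For $w_i\ge\ell/2$, this follows from $(y_i-y_{i-1})^2\le A(y_{i-1}+y_i)$. For $w_i<\ell/2$, the first term of $e_i$ has a surplus of at least $\ell^3/48\ge A^2+A\ell/4$.

In the planted partition, the two end buckets have $e_i\le\ell^3/6$ and the others have $e_i\le\ell/3$. Their sum is at most $2j\ell/3$. So a successful output satisfies $(j-j')\ell^3/6+\sum e_i\le j\ell$. By (11) and Cauchy–Schwarz,
$$j'\ge(1-6/\ell^2)j,\qquad\sum_i|w_i-\ell|\le4j,\qquad|\{i:y_i\ne0\}|\le\beta j.$$

*Decoding.* Divide the output cuts into consecutive groups of $k$, leaving out fewer than $k$ cuts. The groups that are not $r$-regular contain at most $4j/A=\beta j$ cuts. The groups that start at a bad pair contain at most $kB/N=o(j)$ cuts. In the remaining groups, at most $\beta j$ cuts are hit by other tracks.

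Hence at least $(1-4\beta)j$ cuts have $y_i=0$ and are not hit by another track. These are planted positions of track $r$. So at most $4\beta j$ planted positions of track $r$ are missing from the output, and at most $4\beta j$ other cuts are present.

Bob guesses $\sigma_{r,\gamma}=0$ exactly when $\gamma$ is a cut. On a successful run he errs on at most $8\beta j\le|\Gamma_r|/10$ bits. His average error probability is at most $\frac13+\frac23\cdot\frac1{10}=0.4$ for every $r$. The message therefore has $\Omega(BN)=\Omega(B/\sqrt\epsilon)$ bits. □

Theorems 2 and 4 agree up to the word size when $B\ge\epsilon^{-3/2}$. We leave open the exact dependence on $\epsilon$ for smaller $B$.

## 5 Lower bound for the General Framework

Guha's theorem has two hypotheses. The first is that there is a *thresholded* algorithm. In the exact case it is given $\mathcal E$, and it finds a summary of error at most $\mathcal E$ or reports that none exists. The second is that the error is a *metric error*. This means that replacing a prefix by its summary changes the error of any solution by at most the error of that summary. We show that these hypotheses alone allow no saving.

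**Theorem 5.** *For $\epsilon\le1/10$ and any integer $S\ge\log_2\frac1\epsilon$, there is a problem with a metric error and an exact thresholded algorithm using $O(S)$ bits, for which every one-pass $(1+\epsilon)$ approximation needs $\Omega(\frac S\epsilon\log\frac1\epsilon)$ bits.*

**Proof:** Let $R_i=(1+2\epsilon)^i$, and let $m=\Theta(\frac1\epsilon\log\frac1\epsilon)$ be the largest integer with $2\epsilon R_m\le1$. Let $\Sigma=\{0,1\}^S$. We define a metric space. It has points $x_\sigma$ for $\sigma\in\Sigma^m$, at level $0$. For $1\le j\le m$, it has a point $y_j$ and *centers* $z_{j,a}$ for $a\in\Sigma$, all at level $j$.

The pairs $\{x_\sigma,z_{j,\sigma_j}\}$ and $\{y_j,z_{j,a}\}$ are at distance $R_j$. Any other two distinct points are at distance $R_{i+1}$, where $i$ is the larger of their levels. Every distance lies in $[R_i,R_i+1]$ for the larger level $i$, so the triangle inequality holds.

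The input is a stream of points, a summary is one center, and its error is its largest distance to an input point. This is a metric error by the triangle inequality.

For a threshold $\mathcal E$, let $j\le m+1$ be the largest index with $R_j\le\mathcal E$, or $0$ if there is none. The set of centers within distance $\mathcal E$ of a point has one of three forms:

- all centers of level $j$;
- all centers of level below $j$, together with at most one more;
- at most one center.

This family is closed under intersection, and its members are described by $O(S)$ bits. The thresholded algorithm maintains the intersection of these sets over the stream.

On the stream $x_\sigma,y_j$, the center $z_{j,\sigma_j}$ has error $R_j$, and every other center has error at least $(1+2\epsilon)R_j$. So any $\sigma_j$ can be recovered from the memory after $x_\sigma$, which must have $\Omega(mS)$ bits. □
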